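# Universal Approximation Using RBF Networks with Centroids near the Input Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks where the centroids and smoothing factors of an RBF (radial-basis-function) network must be allowed to lie for universal approximation. Let the kernel be continuous and tempered, and suppose that its unrestricted networks are universal. First, it is shown that the networks remain dense on any compact set when the centroids are confined to an arbitrarily small neighborhood of that set, and the smoothing factors to any open set with infimum zero. Next, temperedness is removed when the neighborhood is convex. Finally, examples show that these restrictions on the parameters are sharp.

## I. Introduction

The approximation capability of networks built from the translates and dilates of one kernel $K$ has been studied under successively weaker assumptions. In [2] and [3], Park and Sandberg treat integrable kernels. In Theorem 1 of [1], Park proves uniform approximation on compact sets for a continuous tempered kernel whose Fourier transform is an ordinary function satisfying a support condition. Necessary and sufficient conditions are also available. Kernels of polynomial growth are treated in [4], radial kernels in [5], and translation and dilation invariant spaces of continuous functions in [6]. For an arbitrary continuous kernel, the exact condition is that no nonzero homogeneous differential operator with constant coefficients annihilates $K$. This follows from Zalcman's theorem on mean values [7].

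In these general criteria the centroids range over the whole space, whereas in applications they are placed near the inputs. Such a placement is known to be adequate in several special cases. If $K$ is integrable with nonzero integral, it follows from the approximate identity argument of [2]. If $K$ is real analytic, it follows by analytic continuation in the centroid. For positive definite kernels it follows from positivity, as in [8]. In [9], finitely many fixed centroids are considered, for an architecture in which shifts replace the smoothing factors. These arguments do not cover a nonsmooth kernel which does not decay and whose Fourier transform is a distribution of variable sign.

The main purpose of this paper is to show that no special structure is needed. Section II introduces the restricted networks and three lemmas. In section III we prove that every continuous tempered kernel which is universal stays universal with centroids in any neighborhood of the input set and smoothing factors in any open set with infimum zero. In section IV the same is proved for continuous kernels of arbitrary growth when the neighborhood is convex, and the restrictions are shown to be sharp. The condition on the kernel is the known one. What is new, to our knowledge, is that it suffices for the restricted networks.

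Our first lemma is a version of Holmgren's theorem and Kashiwara's "watermelon" theorem (see Chapters 8 and 9 of [10]), proved by the Gaussian transform method of [11]. The use of such theorems to study supports of Radon transforms goes back to Boman and Quinto [12]. The main step here is to apply the lemma to products of several copies of a Radon transform.

The following notation is used. $B(y,s)$ is the open Euclidean ball with center $y$ and radius $s$, and $C(W)$ is the space of continuous real functions on a compact set $W$, with the uniform norm. $\mathcal S$ and $\mathcal S'$ denote the rapidly decreasing functions and the tempered distributions, and $\langle T,\phi\rangle$ is their pairing. A continuous function is *tempered* if, as a distribution, it belongs to $\mathcal S'$. Every continuous function of polynomial growth is tempered. The Fourier transform is normalized by
$$\hat\phi(y)=\int\phi(w)e^{iy\cdot w}\,dw,\qquad \langle\hat T,\phi\rangle=\langle T,\hat\phi\rangle .$$

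## II. RBF networks with restricted parameters

Let $K:\mathbb R^r\to\mathbb R$ be continuous. For $Z\subset\mathbb R^r$ and $\Sigma\subset(0,\infty)$, let $S(K;Z,\Sigma)$ be the space of network responses
$$x\mapsto\sum_{i=1}^{n}w_iK\Big(\frac{x-z_i}{\sigma_i}\Big),\qquad n\ge1,\quad w_i\in\mathbb R,\quad z_i\in Z,\quad\sigma_i\in\Sigma .$$
The class $S_1(K)$ of [1] is $S(K;\mathbb R^r,(0,\infty))$. The condition on the kernel is as follows, with derivatives taken in the sense of distributions.

**(H)** $P(\partial)K\ne0$ for every nonzero real homogeneous polynomial $P$.

Let $Y\subset\mathbb R^d$ be closed and $p\in Y$. A vector $n$ is an *exterior normal* of $Y$ at $p$ if, for some $A>0$,
$$n\cdot(w-p)\le A\|w-p\|^2\qquad\text{for all }w\in Y\text{ near }p .$$
In particular, if the restriction to $Y$ of a smooth function has a local maximum at $p$, its gradient at $p$ is an exterior normal.

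**Lemma 1:** Let $T\in\mathcal S'(\mathbb R^d)$ and $p\in\operatorname{supp}T$, and let $e$ be a linear combination of exterior normals of $\operatorname{supp}T$ at $p$. Then, for each $\varepsilon>0$, the set of $N>0$ such that $\hat T$ vanishes on $B(Ne,\varepsilon N)$ is bounded.

<u>Proof</u>: Suppose that this set is unbounded, and let $N$ tend to infinity through it. Translating $T$ does not change the support of $\hat T$, so assume $p=0$. Write $e=\sum_j\ell_jn_j$, a finite sum with exterior normals $n_j$. Choose $\chi\in C_c^\infty(B(0,1))$, equal to $1$ on some ball $B(0,\rho)$, with support so small that $n_j\cdot w\le A\|w\|^2$ on $Y=\operatorname{supp}(\chi T)$ for all $j$. Define the entire functions
$$G_N(y)=\big\langle\chi T,\ \exp N(iy\cdot w-\|w\|^2)\big\rangle,\qquad y\in\mathbb C^d .$$
Let $M$ be the order of $\chi T$. Inserting a cutoff to the $1/N$-neighborhood of $Y$, we obtain
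$$\frac1N\log|G_N(y)|\le\max_{w\in Y}\big(-\operatorname{Im}y\cdot w-\|w\|^2\big)+\frac{M\log N+O(1)}N, \tag{1}$$
uniformly for $y$ in bounded sets. Call $y_0\in\mathbb R^d$ *quiet* if there is $c>0$ such that $|G_N(y)|\le e^{-cN}$ for all complex $y$ with $\|y-y_0\|\le c$ and all large $N$.

We first show that $e$ is quiet. The exponential in the definition of $G_N$ is the Fourier transform of
$$x\mapsto(4\pi N)^{-d/2}\exp\big(-(x-Ny)\cdot(x-Ny)/4N\big).$$
If $\|y-e\|\le\varepsilon/8$ and $\|x-Ne\|\ge\varepsilon N/2$, the real part of this exponent is at most $-\|x-Ne\|^2/8N$. Since $\hat T$ is tempered and vanishes on $B(Ne,\varepsilon N)$, its pairing with this Gaussian is exponentially small in $N$. That pairing differs from $G_N(y)$ by the contribution of $(1-\chi)T$. This contribution is also exponentially small when $\|\operatorname{Im}y\|\le\rho/2$, because then $\operatorname{Re}(iy\cdot w-\|w\|^2)\le-\|w\|^2/2$ for $\|w\|\ge\rho$.

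Next, let $y_0$ be quiet with constant $c$, let $n$ be one of the $n_j$, and let $\ell\neq0$ be real. We show that $y_0+\ell n$ is quiet. Fix $h>0$ with $hA\le1$ and $h\|n\|\le c/2$. For $0<\eta\le h$, $0<\alpha\le c/2$ and complex $a$ with $\|a\|\le\alpha$, consider the subharmonic function
$$v(\zeta)=N^{-1}\log|G_N(y_0+a+\zeta n)|$$
on the rectangle where $\operatorname{Re}\zeta$ lies between $0$ and $2\ell$ and $-h\le\operatorname{Im}\zeta\le\eta$.

On the side $\operatorname{Re}\zeta=0$ we have $v\le-c$. The maximum in (1) is at most $\alpha$ when $\operatorname{Im}\zeta\le0$, since $n\cdot w\le A\|w\|^2$ on $Y$. On the whole rectangle it is at most $\beta=\alpha+\eta^2\|n\|^2/4$. With $s=h+\eta$, the harmonic function
$$H(\zeta)=\frac{\sinh(\pi(2\ell-\operatorname{Re}\zeta)/s)}{\sinh(2\pi\ell/s)}\,\sin\frac{\pi(\eta-\operatorname{Im}\zeta)}s$$
lies in $[0,1]$ on the side $\operatorname{Re}\zeta=0$ and vanishes on the other three sides. The maximum principle gives
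$$v(\ell)\le\beta-cH(\ell)+o(1)\le\alpha+\frac{\eta^2\|n\|^2}4-\frac{c\,\eta}{2h\cosh(\pi\ell/h)}+o(1),$$
uniformly in $a$. Choosing first $\eta$ and then $\alpha$ small makes the limit of the right side negative. Thus $y_0+\ell n$ is quiet.

It follows that $0=e-\sum_j\ell_jn_j$ is quiet. For real $w_0$,
$$(N/\pi)^{d/2}\big\langle\chi T,e^{-N\|w-w_0\|^2}\big\rangle=(N/\pi)^{d/2}e^{-N\|w_0\|^2}G_N(-2iw_0).$$
The left side, as a function of $w_0$, converges to $\chi T$ in distributions. The right side tends to zero uniformly near the origin. This contradicts $0\in\operatorname{supp}T$. □

Now fix a nonzero real $m\in C_c^\infty(\mathbb R^r)$. Let $X$ be its support and $D$ the convex hull of $X$. For $n\ge1$ define the continuous function
$$u_n(\lambda_1,\dots,\lambda_n,b)=\int K\Big(b+\sum_{j=1}^n\lambda_jx_j\Big)\prod_{j=1}^nm(x_j)\,dx_1\cdots dx_n \tag{2}$$
on $\mathbb R^n\times\mathbb R^r$, and write $u=u_1$. When $K$ is tempered, write $K=\hat\kappa$ with $\kappa\in\mathcal S'$, and define
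$$\langle T_n,\phi\rangle=\Big\langle\kappa(\xi),\ \int\phi(x_1\cdot\xi,\dots,x_n\cdot\xi,\xi)\prod_{j=1}^nm(x_j)\,dx_1\cdots dx_n\Big\rangle . \tag{3}$$
The inner integral maps $\mathcal S(\mathbb R^{n+r})$ continuously into $\mathcal S(\mathbb R^r)$, so $T_n$ is tempered. Taking $\phi=\hat\psi$ with $\psi\in C_c^\infty$ in (3) and applying Fubini's theorem shows that
$$\hat T_n=u_n . \tag{4}$$

The next lemma holds for every continuous $K$, tempered or not.

**Lemma 2:** Let $\lambda_0,\lambda_1\in\mathbb R$ and $b_0\in\mathbb R^r$. If $u$ vanishes on a neighborhood in $\mathbb R^{1+r}$ of $\{\lambda_1\}\times\big(b_0+(\lambda_0-\lambda_1)D\big)$, then $u(\lambda_0,b_0)=0$.

<u>Proof</u>: The case $\lambda_0=\lambda_1$ is trivial. Reflecting $m$ changes the sign of $\lambda$, and replacing $m$ by $m(\cdot+x_0)$ replaces $u(\lambda,b)$ by $u(\lambda,b-\lambda x_0)$. The statement is invariant under both changes. Hence we may assume $\lambda_0<\lambda_1$ and $0\in D$.

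Let $Y=\operatorname{supp}u$, and suppose $(\lambda_0,b_0)\in Y$. Let $p$ be the Minkowski functional of $-D+B(0,\varepsilon)$. By the hypothesis, we can fix $\varepsilon>0$ so small that
$$(\lambda_1,b)\in Y\quad\text{implies}\quad p(b-b_0)>\lambda_1-\lambda_0+\varepsilon .$$
The function $p$ is sublinear and tends to infinity at infinity, and there is $\theta<1$ with $p(-x)\le\theta$ on $D$. Mollifying $p$ gives a smooth $f$ such that $|f-p|<\varepsilon/3$ and $-x\cdot\nabla f\le\theta$ for all $x\in D$.

The function $\lambda-f(b-b_0)$ has compact superlevel sets on $Y\cap\{\lambda\le\lambda_1\}$, so it attains its maximum there. Its value at $(\lambda_0,b_0)$ exceeds $\lambda_0-\varepsilon/3$, while its values on $Y\cap\{\lambda=\lambda_1\}$ are below $\lambda_0-2\varepsilon/3$. The maximum is therefore attained at a point with $\lambda<\lambda_1$. At this point $Y$ has the exterior normal $e=(1,-\nabla f)$. Since $\theta<1$, the vector $e$ lies outside the closed symmetric cone
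$$E=\{(x\cdot\xi,\xi):x\in D,\ \xi\in\mathbb R^r\}.$$

Multiply $K$ by a compactly supported cutoff, equal to $1$ on a ball so large that $u$ is unchanged near the maximum point. For the new kernel, (3) and (4) show that $u$ is tempered and that $\hat u$ is supported in $E$. Thus $\hat u$ vanishes on $B(Ne,\varepsilon'N)$ for some $\varepsilon'>0$ and all $N>0$. This contradicts Lemma 1. □

**Lemma 3:** Let $V$ be a distribution of order at most $M$ on an open set, and let $F=f_1\cdots f_{M+1}$ be a product of smooth functions. If every $f_j$ vanishes on $\operatorname{supp}(FV)$, then $FV=0$.

<u>Proof</u>: Let $\phi$ be a test function and $E=\operatorname{supp}\phi\cap\operatorname{supp}(FV)$. Take cutoffs $\chi_\delta$, equal to $1$ near $E$ and supported within distance $\delta$ of $E$, with $\partial^\alpha\chi_\delta=O(\delta^{-|\alpha|})$. On their supports, $\partial^\alpha F=O(\delta^{M+1-|\alpha|})$ for $|\alpha|\le M$. Hence $\langle FV,\phi\rangle=\langle V,F\chi_\delta\phi\rangle=O(\delta)$. Let $\delta\to0$. □

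## III. Approximation theorem

The following theorem is the main result. The open set $\Omega$ in it need not be convex or connected.

**Theorem 1:** Let $K:\mathbb R^r\to\mathbb R$ be continuous and tempered, and let $\Omega\subset\mathbb R^r$ be nonempty and open. Let $Z\subset\mathbb R^r$ be a set whose closure contains $\Omega$, and let $\Sigma\subset(0,\infty)$ be open with $\inf\Sigma=0$. Then $S(K;Z,\Sigma)$ is dense in $C(W)$ for every compact $W\subset\Omega$ if and only if $K$ satisfies (H).

<u>Proof</u>: Suppose that $P(\partial)K=0$ for a nonzero homogeneous $P$. Let $\varphi\ne0$ be a real test function supported in a closed ball $W\subset\Omega$. The function $P(-\partial)\varphi$ is nonzero, as its Fourier transform shows. By the homogeneity of $P$, it is orthogonal to all of $S_1(K)$. Thus (H) is necessary.

Conversely, assume (H), and suppose that $S(K;Z,\Sigma)$ is not dense in $C(W)$ for some compact $W\subset\Omega$. Put $\Lambda=\{1/\sigma:\sigma\in\Sigma\}$, an unbounded open set.

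*Step 1. A smooth annihilator.* The Hahn-Banach and Riesz representation theorems give a nonzero finite signed measure $\mu$ on $W$ such that
$$\int K(\lambda(x-z))\,d\mu(x)=0,\qquad\lambda\in\Lambda,\ z\in Z .$$
By continuity this holds for all $z\in\Omega$. Let $m=\mu*\varphi$, where $\varphi$ is a mollifier supported in $B(0,\delta)$. Let $\Omega'$ be the open set of points $z$ such that the closure of $B(z,\delta)$ lies in $\Omega$. For small $\delta$ we have $m\ne0$ and $X=\operatorname{supp}m\subset\Omega'$. With the notation (2), Fubini's theorem gives
$$u(\lambda,-\lambda z)=0,\qquad\lambda\in\Lambda,\ z\in\Omega' . \tag{5}$$
The points $(\lambda,-\lambda z)$ in (5) form an open subset of $\mathbb R^{1+r}$.

*Step 2. Large balls on which $u_n$ vanishes.* There is $\gamma>0$ such that
$$u(\lambda,-\lambda z)=0\quad\text{whenever}\quad N\in\Lambda,\ \ |\lambda/N-1|<\gamma,\ \ \operatorname{dist}(z,X)<\gamma . \tag{6}$$
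Indeed, for $x\in D$,
$$-\lambda z+(\lambda-N)x=-N\big[z+(1-\lambda/N)(x-z)\big],$$
and the point in brackets lies in $\Omega'$ when $\gamma$ is small. So (6) follows from (5) and Lemma 2 with $\lambda_1=N$.

For $k\ge0$, let $e_k\in\mathbb R^{k+2}\times\mathbb R^r$ have coordinates $\lambda_{k+1}=1$ and $\lambda_{k+2}=-1$, and all others zero. We claim that there is $\varepsilon_k>0$ with
$$u_{k+2}=0\quad\text{on }B(Ne_k,\varepsilon_kN)\qquad\text{for every }N\in\Lambda . \tag{7}$$
In (2), integrate first with respect to $x_{k+1}$. The inner integral is $u(\lambda_{k+1},-\lambda_{k+1}z)$, where
$$z=-\frac1{\lambda_{k+1}}\Big(b+\sum_{j\ne k+1}\lambda_jx_j\Big).$$
On the ball in (7) we have $\lambda_{k+1}/N=1+O(\varepsilon_k)$ and $z=x_{k+2}+O(\varepsilon_k)$, uniformly in $N$ and in the points $x_j\in X$. Thus (6) gives (7) for small $\varepsilon_k$.

*Step 3. Products of Radon transforms.* For $\xi\ne0$, let $g(\cdot,\xi)$ be the density of the image of $m(x)\,dx$ under $x\mapsto x\cdot\xi$. This Radon transform $g(t,\xi)$ is smooth on $\mathbb R\times(\mathbb R^r\setminus\{0\})$, and it vanishes for $|t|>\|\xi\|\max_{x\in X}\|x\|$. Put $T_0=\kappa$ and $Y_k=\operatorname{supp}T_k$. By (3), on the set $\xi\ne0$ we have
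$$T_k=g(t_1,\xi)\cdots g(t_k,\xi)\,\kappa(\xi), \tag{8}$$
where $\kappa$ is regarded as a distribution independent of $t_1,\dots,t_k$. Being tempered, $\kappa$ has finite order, say at most $M$.

Since the entire function $\hat m$ is nonzero, there is an integer $l\ge0$ for which the homogeneous polynomial
$$P(\xi)=\int(x\cdot\xi)^l\,m(x)\,dx \tag{9}$$
is nonzero. Let $O_0=\{\xi\ne0:P(\xi)\ne0\}$. For $\xi\in O_0$, the function $g(\cdot,\xi)$ is not identically zero, since its $l$th moment is $P(\xi)$. Moreover, $O_0$ meets $Y_0$. Otherwise Lemma 3 would give $(\|\xi\|^2P(\xi))^{M+1}\kappa=0$, contrary to (H).

*Step 4. An induction on the number of factors.* We prove the following for every $k\ge0$.

$(A_k)$ There is an open set $O_k\subset\mathbb R^k\times O_0$ which meets $Y_k$, such that
$$g(t_1,\xi)=\dots=g(t_k,\xi)=0\qquad\text{for all }(t_1,\dots,t_k,\xi)\in O_k\cap Y_k .$$

Step 3 proves $(A_0)$. Assume $(A_k)$. Write $w=(t_1,\dots,t_k,\xi)$, and write $(w,t)$ and $(w,t,t')$ for the variables of $T_{k+1}$ and $T_{k+2}$, where $t=t_{k+1}$ and $t'=t_{k+2}$.

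Choose a closed ball $B\subset O_k$ centered at a point $w_*\in Y_k$. Let $\Gamma$ be the closure of
$$\{(w,t):w\in B\cap Y_k,\ g(t,\xi)\ne0\}.$$
By Step 3, $\Gamma$ is compact and contains a point with $w=w_*$. For sufficiently large $A$, the function $t-A\|w-w_*\|^2$ therefore attains its maximum on $\Gamma$ at a point $(w_0,t_0)$ with $w_0$ interior to $B$. Set
$$q(w)=t_0+A\|w-w_*\|^2-A\|w_0-w_*\|^2,$$
$$O_{k+1}=\{(w,t):w\in\operatorname{int}B,\ t>q(w)\}.$$

If $(w,t)\in O_{k+1}\cap Y_{k+1}$, then $w\in B\cap Y_k$ by (8). The first $k$ factors vanish there by $(A_k)$. Also $g(t,\xi)=0$, since $t\le q(w)$ on $\Gamma$. It remains to show that $O_{k+1}$ meets $Y_{k+1}$.

Suppose that it does not. By (8),
$$T_{k+2}(w,t,t')=g(t',\xi)\,T_{k+1}(w,t)=g(t,\xi)\,T_{k+1}(w,t').$$
Consequently,
$$t\le q(w)\ \text{ and }\ t'\le q(w)\qquad\text{for all }(w,t,t')\in Y_{k+2}\text{ with }w\in\operatorname{int}B . \tag{10}$$
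On the other hand, if $w\in B\cap Y_k$ and $g(t,\xi)\ne0$, then $(w,t,t)\in Y_{k+2}$. This is because near that point $T_{k+2}$ is $T_k(w)$ multiplied by a nonvanishing smooth function. Taking limits, we find that $p=(w_0,t_0,t_0)$ belongs to $Y_{k+2}$.

Both inequalities in (10) are equalities at $p$. Hence, in the coordinates $(w,t,t')$, the vectors
$$(-\nabla q(w_0),1,0)\qquad\text{and}\qquad(-\nabla q(w_0),0,1)$$
are exterior normals of $Y_{k+2}$ at $p$. Their difference is exactly $e_k$. Since $\hat T_{k+2}=u_{k+2}$ and $\Lambda$ is unbounded, (7) contradicts Lemma 1. This proves $(A_{k+1})$.

*Step 5. Conclusion.* Take $k=M+1$. By $(A_{M+1})$, each of the $M+1$ smooth factors in (8) vanishes on $O_{M+1}\cap Y_{M+1}$. Lemma 3 then shows that $T_{M+1}=0$ on $O_{M+1}$. But $O_{M+1}$ meets the support of $T_{M+1}$. This contradiction completes the proof. □

Theorem 1 contains Theorem 1 of [1]. The hypotheses there make $\hat K$ an ordinary function which is not zero almost everywhere. Since a nonzero polynomial vanishes only on a null set, (H) follows.

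The conclusion is also stronger than that of the general criteria cited in section I. For a given compact $W$, the centroids can be taken within any prescribed positive distance of $W$. At the same time, the smoothing factors can be taken from any prescribed sequence of open intervals tending to zero, however short and however sparse.

For example, the theorem applies to
$$K(x)=\sum_{j\ge1}(-2)^{-j}\cos(4^j\,\omega_j\cdot x),$$
where the $\omega_j$ are dense in the unit sphere. Here (H) holds because a homogeneous polynomial vanishing at every $\omega_j$ is zero. This kernel is not integrable, smooth or positive definite, and its Fourier transform is not a function.

## IV. Kernels of arbitrary growth and sharpness

Temperedness was used above to form the distributions $T_k$ and to bound their order. When $\Omega$ is convex, Lemma 2 alone is sufficient. It also gives information about kernels which fail (H).

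**Theorem 2:** Let $K:\mathbb R^r\to\mathbb R$ be any continuous function. Let $\Omega$, $Z$ and $\Sigma$ be as in Theorem 1, and suppose that $\Omega$ is convex. Then:

(i) For every compact $W\subset\Omega$, the spaces $S(K;Z,\Sigma)$ and $S_1(K)$ have the same closure in $C(W)$.

(ii) This closure is $C(W)$ for every such $W$ if and only if $K$ satisfies (H).

<u>Proof</u>: Let $\mu$ be a nonzero measure on $W$ annihilating $S(K;Z,\Sigma)$. Step 1 of the preceding proof did not use temperedness, so (5) holds for every sufficiently small $\delta$. The set $\Omega'$ is now convex, and hence contains $D$. Fix any $(\lambda,b)\in\mathbb R^{1+r}$. For large $N\in\Lambda$ and all $x\in D$,
$$b+(\lambda-N)x=-N\Big(x-\frac{b+\lambda x}N\Big)\in-N\Omega' .$$
By (5) and Lemma 2, $u(\lambda,b)=0$. Letting $\delta\to0$, we see that $\mu$ annihilates $S_1(K)$. The Hahn-Banach theorem gives (i).

The necessity of (H) in (ii) is proved as in Theorem 1. For sufficiency, suppose that a measure $\mu$ as above exists, and fix $\delta$ with $m\ne0$. Convolve the identity $u\equiv0$ in the variable $b$ with a test function $\psi$, and differentiate $l$ times at $\lambda=0$. This gives $P(\partial)(K*\psi)=0$, where $P$ is the nonzero polynomial (9). Since $\psi$ is arbitrary, (H) fails. □

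The last theorem shows that the assumptions on the parameters are the right ones for a statement about all kernels.

**Theorem 3:** Let $\Omega\subset\mathbb R^r$ and $\Sigma\subset(0,\infty)$ be nonempty open sets, and let $Z\subset\mathbb R^r$ be bounded. The following are equivalent:

(a) $S(K;Z,\Sigma)$ is dense in $C(W)$ for every compact $W\subset\Omega$ and every continuous tempered $K$ satisfying (H).

(b) The closure of $Z$ contains $\Omega$, and $\inf\Sigma=0$.

Moreover, there is a smooth compactly supported $K$ satisfying (H) such that $S(K;W,(0,\infty))$ is not dense in $C(W)$ for any nonempty compact $W$.

<u>Proof</u>: Theorem 1 shows that (b) implies (a).

Suppose that the closure of $Z$ does not contain $\Omega$, and choose a closed ball $W\subset\Omega$ disjoint from it. Take $K(x)=\|x\|$ if $r$ is odd, and $K(x)=\|x\|^2\log\|x\|$ if $r$ is even. Then $\Delta^jK=c\,\delta_0$ with $c\neq0$, where $j=(r+1)/2$ and $j=r/2+1$, respectively. Condition (H) holds, since $P(\partial)K=0$ would imply $P(\partial)\delta_0=0$. However, $\Delta^j\varphi$ annihilates $S(K;Z,\Sigma)$ for every test function $\varphi$ supported in $W$. So (a) fails.

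Every nonzero test function satisfies (H), because its Fourier transform is a nonzero entire function. If $\inf\Sigma>0$ and $W\subset\Omega$ is nonempty and compact, the points $(x-z)/\sigma$ with $x\in W$, $z\in Z$ and $\sigma\in\Sigma$ form a bounded set. For a nonzero test function $K$ supported outside this set, all the networks vanish on $W$. Again (a) fails.

Finally, let $K$ be a nonzero test function supported in $\{x_1>0\}$. Every network with centroids in $W$ vanishes at a point of $W$ where $x_1$ is smallest. This proves the last assertion. □

## V. Concluding remarks

For continuous tempered kernels, the condition which characterizes universality of the unrestricted class $S_1(K)$ also gives universality with centroids arbitrarily near the input set and arbitrarily small smoothing factors. Among bounded sets of centroids and open sets of smoothing factors, Theorem 3 identifies exactly those which serve all such kernels on a given open region. It also shows that the neighborhood of the input set cannot in general be replaced by the set itself. On convex regions, no growth condition on the kernel is needed.

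Two questions remain. We have not decided whether Theorem 1 holds when the kernel is not tempered and the region is not convex. Also, the proofs use duality, and give no estimate of the number of hidden nodes or of the size of the weights.
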